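# Combining Sparsities in High-Dimensional Linear Contextual Bandits: The Optimal Regret and Its Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional linear contextual bandits become learnable when the model parameters are sparse, or when the eigenvalues of the context covariance decay. This work determines what can be gained by using both structures at once. For a fixed number of arms, we obtain the minimax regret, up to logarithmic factors, for every sparsity $s$ and every bound on the spectrum. Over $T$ rounds, sparsity acts by cutting the spectrum off at index $\max\{s,s^2/T\}$. It therefore helps even when $s\gg T$, and there are classes with regret $\tilde\Theta(\sqrt T)$ on which either structure alone leaves linear regret. We also give a polynomial-time algorithm whose regret is polynomially sublinear whenever the minimax regret is. Its exponent can be worse than the minimax exponent. By a reduction from planted submatrix recovery, we show that this exponent is conditionally optimal for polynomial time over an explicit range, which contains the whole joint regime of the spectra $j^{-b}$, $0<b<1$. For spiked spectra, the bipartite planted clique conjecture suffices.

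## 1 Introduction

When the context dimension $p$ exceeds the horizon $T$, a linear contextual bandit cannot be learned without structure. Two structures dominate the literature: (I) *sparse model parameters* (Bastani & Bayati, 2020; Li et al., 2022), and (II) *approximately sparse covariance eigenvalues* (Komiyama & Imaizumi, 2023).

Zhao, Chen & Zheng (2025) asked whether one method can exploit both together, and whether it can handle arms with different structures. Their algorithm HOPE uses a pointwise reward estimator. Under both sparsities it has a regret bound with horizon dependence $T^{2/3}$. That analysis first recovers the support by Lasso, so it concerns problems that parameter sparsity already makes learnable, and it comes with no lower bound.

Three questions remain. What is the best regret under both structures? Can they solve problems together that neither solves alone? Can they be combined efficiently?

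- ***The optimal regret.*** Theorems 1 and 2 give matching bounds for every sparsity and spectrum, including mixed arms. The lower bound covers all policies, and hence all pointwise estimators.
- ***A larger solvable region.*** The two structures together solve problems on which each alone gives linear regret. The whole region of polynomially sublinear regret is reached in polynomial time.
- ***The computational price.*** Theorem 3 identifies the best polynomial-time exponent in an explicit range. It is conditional on a hardness conjecture. Theorems 1 and 2 are unconditional.

**Table 1.** Optimal regret in two examples, up to factors $T^{o(1)}$. The lower bounds in the last column are conditional.

| Class ($s=T$ in both rows) | Sparsity alone | Spectrum alone | Both | Both, in polynomial time |
|---|---|---|---|---|
| One spike, other eigenvalues at most $1/T$, $p=T^3$ | $T$ | $T$ | $T^{1/2}$ | $T^{3/4}$ |
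| $j$-th eigenvalue at most $j^{-1/4}$, $p=T^2$ | $T$ | $T$ | $T^{9/10}$ | $T^{11/12}$ |

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge2$ rounds. We write $L=\log(2pT)$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. The letter $C$ denotes absolute constants, and $c_0$ denotes a sufficiently small one. A tilde hides powers of $L$.

**Contexts.** In round $t$ the agent sees $x_t^{(i)}\sim\mathcal N(0,\Sigma^{(i)})$ in $\mathbb R^p$ for every arm $i$. The covariances are unknown. The tuples of contexts are i.i.d. over rounds, with arbitrary dependence between arms.

**Rewards.** Arm $i$ has mean reward $\mu_t^{(i)}=\langle x_t^{(i)},\theta^{(i)}\rangle$, where $\|\theta^{(i)}\|_2\le1$. The agent chooses $i(t)$ and observes $\mu_t^{(i(t))}$ plus independent $\mathcal N(0,1)$ noise.

**The Design Objective.** The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_t^{(i)}-\mu_t^{(i(t))}\Big).$$

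**The High-dimensional Setting.** A *profile* is a pair $(s,\lambda)$ with $s\in[p]$ and $1=\lambda_1\ge\dots\ge\lambda_p\ge0$. An arm $(\theta,\Sigma)$ *has this profile* if $\theta$ has at most $s$ nonzero entries and, for every $j$, the $j$-th largest eigenvalue of $\Sigma$ is at most $\lambda_j$. The eigenvectors are arbitrary. Parameter sparsity alone is the case $\lambda\equiv1$, and spectral sparsity alone is the case $s=p$.

**Example 1.** We use three spectra. The first two are those of Komiyama & Imaizumi (2023) and Zhao et al. (2025), without their restriction on $p$.

- (A) $\lambda_j=j^{-(1+1/T^a)}$, with $a\in(0,1)$.
- (B) $\lambda_j=j^{-b}$, with $b\in(0,1)$.
- (C) $\lambda_1=1$ and $\lambda_j=\bar\lambda$ for $j\ge2$.

## 3 The Previously Adopted Estimators

**Lasso.** Its squared prediction error is $\tilde O(s/n)$ from $n$ samples under a restricted eigenvalue condition, which requires $s\le n$. Without that condition, its "slow rate" is $\tilde O(\sqrt{sv/n})$, where $v$ bounds the coordinate variances. A few coordinates of large variance can make this bound useless.

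**RDL.** Guarantees for ridgeless least squares require the trace of the spectral tail to be $o(n)$ (Bartlett et al., 2020). They take no account of parameter sparsity.

**PWE.** The pointwise estimator of Zhao, Zhou & Liu (2023), as used in HOPE, starts from Lasso or RDL. Its analysis there requires that initial estimator to be accurate.

**Limitations.** Each of these guarantees needs one structure to suffice on the whole coordinate set. In the examples of Table 1, neither does.

## 4 A Variance-Split Estimator

The variance-split estimator (VSE) uses a different structure on each of two sets of coordinates. Coordinates of large variance cannot be too numerous, so principal components work on them. The other coordinates have small variance, so an $\ell_1$ constraint is effective on them even if $s\gg n$.

Fix one arm. The data are $5n$ i.i.d. triples $(x,I,Iy)$, with $n\le T$, divided into five equal folds. Here $I\in\{0,1\}$ indicates that the arm was pulled, and $y=x^\top\theta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$ independent of $(x,I)$. The error of a predictor $f$ is
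$$Q(f)=\mathbb E\big[I\,(f(x)-x^\top\theta)^2\big].$$
We identify a vector with its linear predictor. The next three steps are run for every $(h,k,s)\in\{0,\dots,p\}\times[n]\times[p]$.

### 4.1 Splitting the Coordinates

Let $A$ consist of the $h$ coordinates with the largest empirical second moments on fold 1. Set
$$\Theta=\{w:\ w_A=0,\ \|w\|_2\le1,\ \|w\|_1\le\sqrt s\}.$$

### 4.2 Compressing the High-Variance Coordinates

Restrict the context matrix of fold 2 to the columns in $A$. Let $H\subset\mathbb R^A\subset\mathbb R^p$ be the span of its top $k$ right singular vectors, omitting those with singular value zero. Let $\|w\|_n^2$ be the average of $(x^\top w)^2$ over fold 3, and set
$$H^\circ=\{w\in H:\|w\|_n\le4\}.$$

### 4.3 Fitting the Candidates

On the pulled samples of fold 4, the *efficient version* computes least squares over $H^\circ+\Theta$. This is a convex program.

The *full version* also computes least squares over two other sets. One is the set of $s$-sparse vectors in the unit ball. The other is $H^\circ+\mathcal C$, where $\mathcal C\subset\Theta$ has at most $(3n)^k$ points and, subject to this, covers $\Theta$ with the smallest radius in $\|\cdot\|_n$.

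### 4.4 The Overall VSE Procedure

Clip the predictions of all candidates to $[-2\sqrt L,2\sqrt L]$ and add the zero predictor. Return the candidate with the smallest squared loss on the pulled samples of fold 5. The procedure does not need to know the profile.

## 5 The SPLICE Algorithm

SPLICE (SParse Least squares with prIncipal ComponEnts) uses VSE within the inverse-gap scheme of Abe & Long (1999) and Simchi-Levi & Xu (2022). Its inputs are $T$ and a target level $\rho\in[1/T,1]$.

> **Algorithm 1 (SPLICE).** Set $f_i^0=0$ for all $i$. Epoch $m=0,1,\dots$ lasts $5\cdot2^m$ rounds and uses $\gamma_m=\sqrt{2^m/(\rho T)}$.
>
> 1. In each round, compute the gaps $g_i^m=\max_l f_l^m(x^{(l)})-f_i^m(x^{(i)})$. Call the first arm with zero gap greedy.
> 2. Pull each other arm with probability $q_i^m=1/(K+\gamma_mg_i^m)$. Give the remaining probability to the greedy arm.
> 3. At the end of the epoch, compute each $f_i^{m+1}$ by VSE from that epoch's data.

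With efficient VSE, the running time is polynomial in $K,p,T$. Running times are measured in real arithmetic with access to Gaussian and uniform samples.

## 6 Theoretical Analysis

For a profile $(s,\lambda)$, define
$$\phi_j(n)=\min\Big\{1,\ \frac jn,\ \lambda_j\sqrt{1\vee\frac jn}\Big\},$$
$$r_{\rm stat}(n)=\max_{j\le p}\min\Big\{\phi_j(n),\ \frac sn,\ \lambda_j\Big(1\vee\frac sn\Big)\Big\},\qquad
r_{\rm poly}(n)=\max_{j\le p}\min\Big\{\phi_j(n),\ \sqrt{\frac{s\lambda_j}{n}}\Big\}.$$

To interpret these rates, take $j,s\ge n$ and hide an $s$-sparse factor among $j$ coordinates of variance $\lambda_j$. Up to logarithms, principal components find the factor when its strength exceeds $\lambda_j\sqrt{j/n}$. Exhaustive search needs strength $\lambda_js/n$. Correlating coordinates with rewards needs strength $\sqrt{s\lambda_j/n}$.

The following elementary relations are checked in App. F:
$$\frac1n\le r_{\rm stat}(n)\le r_{\rm poly}(n)\le\sqrt{r_{\rm stat}(n)},\qquad
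r_{\rm stat}(n)\asymp\max_{j\le p\wedge\lceil s\vee s^2/n\rceil}\phi_j(n).\tag{1}$$

**Theorem 1 (Upper bounds).** *If every arm has some profile with $r_{\rm stat}(T)\le\rho$, then full SPLICE satisfies*
$$R(T)\le CKL^2\,T\sqrt\rho.$$
*Efficient SPLICE satisfies the same bound if every arm has some profile with $r_{\rm poly}(T)\le\rho$.*

**Theorem 2 (Minimax lower bound).** *Assign any profile to each arm, and let $r^{(i)}_{\rm stat}$ be the rate of arm $i$. For every policy there is an instance with these profiles on which*
$$R(T)\ge c_0\,T\max_i\sqrt{r^{(i)}_{\rm stat}(T)}.$$

For fixed $K$ and $p\le T^{O(1)}$, these theorems and (1) describe the solvable region. Regret $T^{1-\Omega(1)}$ is attainable if and only if $\max_i r^{(i)}_{\rm stat}(T)\le T^{-\Omega(1)}$, and it is then attainable in polynomial time.

For the computational lower bound, consider *planted submatrix recovery*. One observes
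$$Y=\nu\,\mathbf 1_U\mathbf 1_V^\top+W\in\mathbb R^{n\times m},$$
where $U,V$ are uniformly random sets of known sizes $k_r,k_c$, and $W$ has i.i.d. standard Gaussian entries. The task is to output $V$ exactly.

**Conjecture 1.** *Fix $\eta>0$. Suppose $n\le m\le n^{O(1)}$, $n^\eta\le k_r\le n^{1-\eta}$, $n^\eta\le k_c\le mn^{-\eta}$, and*
$$\nu^2\le n^{-\eta}\min\{1,\ n/k_r^2,\ m/k_c^2\}.$$
*Then the success probability of every randomized polynomial-time algorithm tends to zero.*

This is the rectangular form of a conjecture usually stated for square matrices (Chen & Xu, 2016; Schramm & Wein, 2022). App. G proves the corresponding low-degree lower bound.

**Theorem 3 (Polynomial-time lower bound).** *Fix $K$ and $\epsilon\in(0,1/2)$. Let one arm have a profile, depending on $T$, with $p\le T^{O(1)}$ and*
$$T^{-1/2}\le r_{\rm poly}(T)\le s/T.\tag{2}$$
*Under Conjecture 1, every randomized polynomial-time policy has worst-case regret at least*
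$$T^{1-\epsilon}\sqrt{r_{\rm poly}(T)}$$
*for all large $T$. If the maximum defining $r_{\rm poly}(T)$ is attained at some $j\ge s^2$, Conjecture 1 can be replaced by the bipartite planted clique conjecture, stated in App. E.*

The upper condition in (2) says that the efficient rate is no worse than the pure sparsity rate $s/T$. It holds whenever $\lambda_s\le s/T$, and in particular whenever $s\ge T$.

In the four scenarios below, $K$ is fixed.

### 6.1 Scenario 1: Sparse Model Parameters

For $\lambda\equiv1$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{sT}\})$. This recovers the familiar rate; see Ren & Zhou (2024).

### 6.2 Scenario 2: Sparse Eigenvalues

**Proposition 1.** *For $s=p$, the minimax regret is $\tilde\Theta(T\max_j\sqrt{\phi_j(T)})$, and efficient SPLICE attains it. Under Example 1(A) with $p\ge\sqrt T$, it is $\tilde\Theta(T^{3/4})$.*

The exponent of Komiyama & Imaizumi (2023) for Example 1(A) is at least $4/5$. Zhao et al. (2025) state a smaller exponent under further hypotheses. One of these, their Assumption 1(C), fails for this spectrum at large $T$, so their statement does not apply to our class.

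### 6.3 Scenario 3: Both Sparsities

**Proposition 2 (Power laws).** *Take Example 1(B) with $p=\lceil T^c\rceil$, $s=\lceil T^\sigma\rceil$ and $\sigma\le c$. If $\sigma\le1/(1+b)$, the minimax regret is $\tilde\Theta(\sqrt{sT})$. In the joint regime $\sigma\ge1/(1+b)$, define*
$$e(d)=\begin{cases}\min\Big\{1,\ \max\Big\{\dfrac{2+b}{2+2b},\ \dfrac{3+(1-2b)d}{4}\Big\}\Big\},&b<1/2,\\[3mm]\dfrac{2+b}{2+2b},&b\ge1/2.\end{cases}$$
*Then the minimax regret exponent is $e(\min\{c,2\sigma-1\})$. Efficient SPLICE attains the exponent $e(\min\{c,\sigma/(1-b)\})$, which is optimal for polynomial time under Conjecture 1.*

For $b<1/2$, either exponent is below one exactly when
$$c<\frac1{1-2b}\qquad\text{or}\qquad\sigma<\frac{1-b}{1-2b}.$$
The second threshold exceeds one and diverges as $b\uparrow1/2$. Thus a slowly decaying spectrum can make supports far larger than the horizon learnable in any polynomial dimension.

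**Proposition 3 (Spiked spectra).** *Take Example 1(C) with $s\ge T$, $p\ge s^2$ and $1\le s\bar\lambda\le T$. The minimax regret is $\tilde\Theta(\sqrt{s\bar\lambda T})$. Efficient SPLICE attains $\tilde O((s\bar\lambda)^{1/4}T^{3/4})$. For $p\le T^{O(1)}$, this is optimal for polynomial time up to $T^{o(1)}$ under the bipartite planted clique conjecture.*

### 6.4 Scenario 4: Mixed Sparsities

For arbitrary arm-dependent profiles, Theorems 1 and 2 give minimax regret
$$\tilde\Theta\Big(T\max_i\sqrt{r^{(i)}_{\rm stat}(T)}\Big).$$
SPLICE needs only the scalar $\rho$. It is not told which arm has which structure.

## 7 Conclusions

Parameter sparsity and eigenvalue decay reinforce each other: together they make problems solvable that neither does alone. One formula gives the optimal regret for every combination. Polynomial-time algorithms reach the same solvable region, but under the stated conjectures they cannot always reach the same exponent.

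## A Related Works

**High-dimensional linear contextual bandits.** Zhao et al. (2025) is the closest work and is the source of Scenarios 3 and 4. Its joint bound assumes restricted eigenvalue and minimum-signal conditions. We assume neither, so the two bounds concern different classes. The passage from regression to regret in App. C is the argument of Simchi-Levi & Xu (2022), adapted to unbounded rewards and bounds in expectation.

**High-dimensional linear regression.** VSE uses several established ideas:

- Variance screening before PCA is due to Johnstone & Lu (2009).
- Kneip & Sarda (2011) combine principal components with sparse regression in factor models.
- That the spectral tail adds nearly a multiple of the identity to the Gram matrix is central to Bartlett et al. (2020). P. Zhao (2026) corrects principal component regression for this floor. Lemma 3 rests on the same observation.
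- We use Maurey's empirical method, empirical nets as in Rakhlin et al. (2017), and covariance splitting as in Kelner et al. (2024).

To our knowledge, the joint rates, the coordinate split that attains them, and their matching lower bounds are new.

**Computational lower bounds.** Zhang et al. (2014) treat worst-case designs and estimators with sparse output. Kelner et al. (2024) and Buhai et al. (2024) start from negatively spiked sparse PCA, and Gupte et al. (2024) from lattice problems. Our hard covariance has one positive spike. Gaussian cloning and random rotation come from Brennan et al. (2018). The additional step here generates the rewards: we manufacture one extra row of the planted matrix and rotate its direction into the reward vector.

## B The Prediction Error of VSE

**Proposition 4.** *For an arm with a given profile, VSE returns $\hat f$ with $\mathbb EQ(\hat f)\le CL^2r(n)$. Here $r=r_{\rm stat}$ for the full version and $r=r_{\rm poly}$ for the efficient version.*

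We use three standard facts (Vershynin, 2018). Let $G$ be a standard Gaussian matrix with $n$ rows.

- **(F1)** If $G$ has at most $n/16$ columns, its singular values lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $1-2e^{-n/32}$.
- **(F2)** For $\Gamma\succeq0$, with probability at least $1-2e^{-n}$,
$$\|G\Gamma G^\top-\operatorname{tr}(\Gamma)I\|\le C(\sqrt n\|\Gamma\|_F+n\|\Gamma\|).$$
This is Bernstein's inequality on a $1/4$-net of the sphere.
- **(F3)** For a bounded symmetric set $\mathcal D$, the matrix deviation inequality of Liaw et al. (2017), in its tail form, gives
$$\mathbb E\sup_{w\in\mathcal D}\big|\|w\|_n-\|w\|_\Sigma\big|^2\le\frac Cn\Big(\mathbb E\sup_{w\in\mathcal D}x^\top w\Big)^2.$$

### B.1 Least Squares under Selection

On one fold, let $\hat Q(f)$ be the average of $I[(y-f(x))^2-\varepsilon^2]$. For fixed $f$, $\mathbb E\hat Q(f)=Q(f)$.

**Lemma 1.** *Put $D=I(f(x)-x^\top\theta)$. Suppose $M\ge4$ and $\mathbb E(D^2-M)_+\le M/n$. With probability at least $1-e^{-u}$,*
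$$Q(f)\le4\hat Q(f)+M(1+4u)/n.$$

*Proof.* Each summand of $\hat Q$ has the form $D^2-2\varepsilon D$. Integrating out $\varepsilon$ gives
$$\mathbb Ee^{-(D^2-2\varepsilon D)/M}\le\mathbb Ee^{-D^2/(2M)}\le1-\frac{\mathbb E(D^2\wedge M)}{4M}\le\exp\Big(-\frac{Q(f)-M/n}{4M}\Big).$$
Multiply over the samples and apply Markov's inequality. ∎

By Gaussian tails, $M=CL(1+\|w-\theta\|_\Sigma^2)$ is admissible for a vector $w$, and $M=CL$ is admissible for a clipped predictor.

Call $F\subset\mathbb R^p$ *$(d,\delta)$-roundable* if there are a set $F_0$ of at most $e^d$ vectors and a function $\mathcal V$ with $\mathbb E\mathcal V(x)\le\delta$ such that the following holds. Each $w\in F$ is the mean of a random $w'\in F_0$ with $\operatorname{Var}_{w'}(x^\top w')\le\mathcal V(x)$ for all $x$. Subsets inherit this property. For a sum of two sets, independent rounding shows that the parameters add.

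**Lemma 2.** *Let $F$ be fixed, compact and $(d,\delta)$-roundable, with $\delta\le1$ and $\sup_{w\in F}\|w-\theta\|_\Sigma\le10$. Least squares over $F$ satisfies*
$$\mathbb EQ(\hat w)\le4\inf_{w\in F}\|w-\theta\|_\Sigma^2+4\delta+CL(1+d)/n.$$

*Proof.* Let
$$Z=\max_{w'\in F_0}\frac{(Q(w')-4\hat Q(w'))_+}{1+\|w'-\theta\|_\Sigma^2}.$$
Lemma 1 and a union bound give $\mathbb EZ\le CL(1+d)/n$. Average the inequality $Q(w')\le4\hat Q(w')+(1+\|w'-\theta\|_\Sigma^2)Z$ over the rounding of $\hat w$. Convexity of $Q$ and the bias–variance identity give
$$Q(\hat w)\le4\hat Q(\hat w)+\frac4n\sum_t\mathcal V(x_t)+102Z.$$
For every fixed $w\in F$, we have $\mathbb E\hat Q(\hat w)\le Q(w)\le\|w-\theta\|_\Sigma^2$. ∎

An optimization error of $1/n$ in $\hat Q$ adds only $4/n$. We need three roundings.

- **(R1)** Consider a $\Sigma$-ball of radius 8 in a space of dimension at most $k$ on which $\|\cdot\|_\Sigma$ is a norm. Round the coefficients in a $\Sigma$-orthonormal basis independently and without bias to $\mathbb Z/n$. The parameters are $(CkL,k/n^2)$.
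- **(R2)** Consider the convex hull of $\pm\sqrt s\,u_l$, for at most $p$ vectors with $\|u_l\|_\Sigma^2\le v$. Round to an average of $k$ independent vertices, and take $\mathcal V(x)=s\max_l(x^\top u_l)^2/k$. The parameters are $(CkL,CsvL/k)$.
- **(R3)** Consider the $s$-sparse vectors in the unit ball. Round their nonzero entries to $\mathbb Z/n$, and take $\mathcal V(x)=s\|x\|_\infty^2/n^2$. The parameters are $(CsL,CsL/n^2)$.

### B.2 Principal Components

**Lemma 3.** *Let $X$ have $n$ i.i.d. $\mathcal N(0,\Gamma)$ rows, and let $k\le n/16$. Suppose the eigenvalues of $\Gamma$ after the $k$-th are at most $u>0$, and their squares sum to at most $nu^2$. Let $H$ be the span of the top $k$ right singular vectors of $X$ with nonzero singular values. With probability at least $1-6e^{-n/32}$,*
$$\sup_{\|\theta\|_2\le1}\ \inf_{w\in H}\|w-\theta\|_\Gamma^2\le Cu.$$

*Proof.* Work in an eigenbasis. Subscript 0 denotes the first $k$ coordinates (all of them if there are fewer), and subscript 1 denotes the rest. Put $E=X_1X_1^\top-\operatorname{tr}(\Gamma_1)I$. By (F1), and by (F2) applied to $\Gamma_1$ and $\Gamma_1^2$, we may assume
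$$\|E\|\le\zeta:=Cnu,\qquad\|X_1\Gamma_1X_1^\top\|\le Cnu^2,\qquad\|z\|_{\Gamma_0}^2\le\frac4n\|X_0z\|_2^2\ \text{ for all }z.$$

Let $S=XX^\top-\operatorname{tr}(\Gamma_1)I=X_0X_0^\top+E$. Let $P$ project onto the eigenvectors of $S$ with eigenvalues above $2\zeta$. Weyl's inequality gives $\operatorname{rank}P\le k$. Set
$$f=X_0\theta_0,\qquad a=S^{-1}Pf,\qquad w=X^\top a,$$
with the inverse taken on the range of $P$. Since $S$ and $XX^\top$ have the same ordered eigenvectors, $w\in H$.

From $ff^\top\preceq X_0X_0^\top\preceq S+\zeta I$, we obtain
$$\|a\|_2^2\le\sup_{t>2\zeta}\frac{t+\zeta}{t^2}\le\frac1\zeta,\qquad\|(I-P)f\|_2^2\le3\zeta.$$
Therefore $X_0(w_0-\theta_0)=-(I-P)f-Ea$ has norm at most $3\sqrt\zeta$, and $\|w_0-\theta_0\|_{\Gamma_0}^2\le36\zeta/n$. Finally,
$$\|w_1-\theta_1\|_{\Gamma_1}^2\le2a^\top X_1\Gamma_1X_1^\top a+2u\le Cu.\qquad∎$$

### B.3 The Coordinate Split

The next lemma converts a condition on eigenvalues into a condition on coordinates, whatever the eigenvectors are.

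**Lemma 4.** *Let $\|\Sigma\|\le1$, $k\le n\tau$ and $0<v\le\tau$. Suppose that for every $j>k$, the $j$-th eigenvalue of $\Sigma$ is at most $\max\{v,\tau/\sqrt{1\vee j/n}\}$. If $\Sigma_{ll}\ge2v$ for all $l\in A$, then $\Sigma_{AA}$ satisfies the spectral conditions of Lemma 3 with $u=3\tau\sqrt L$.*

*Proof.* Write the spectral decomposition as $\Sigma_0+\Sigma_1+\Sigma_2$. The first term contains the top $k$ eigenvalues, the second contains the later ones exceeding $v$, and the third contains the rest. Then
$$\|\Sigma_1+\Sigma_2\|\le\tau,\qquad\|\Sigma_1\|_F^2\le\sum_{j\le p}\frac{n\tau^2}j\le n\tau^2L.$$
Each $l\in A$ has $(\Sigma_0+\Sigma_1)_{ll}\ge v$. Summing over $A$ gives
$$|A|v\le k+\operatorname{tr}\Sigma_1\le k+\|\Sigma_1\|_F^2/v.$$
Hence $\|(\Sigma_2)_{AA}\|_F^2\le|A|v^2\le2n\tau^2L$.

Thus $\Sigma_{AA}$ is a matrix of rank at most $k$ plus a positive semidefinite matrix with operator norm at most $\tau$ and Frobenius norm at most $3\tau\sqrt{nL}$. Apply Weyl's inequality. ∎

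### B.4 Proof of Proposition 4

Clipping changes an error $Q$ to at most $2Q+C/T$. There are at most $e^{CL}$ candidates. Applying Lemma 1 on fold 5 therefore gives
$$\mathbb EQ(\hat f)\le8\,\mathbb E\min_{\text{candidates }w}Q(w)+CL^2/n.\tag{3}$$

Let $\tau=r(n)\ge1/n$. The zero candidate has error at most one, so we may assume $\tau L^2\le c_0$. Then $n\ge L^2/c_0$, and $k=\lfloor n\tau\rfloor$ satisfies $n\tau/2\le k\le n/16$. The exceptional events below have total probability at most $Cpe^{-n/C}\le1/T$. On them we bound the minimum in (3) by one.

**Case 1: the full version with $\tau\ge s/n$.** Lemma 2 and (R3) give a candidate with expected error at most $CL^2s/n\le CL^2\tau$.

In all other cases, define
$$v=\frac{\tau}{1\vee s/n}\quad\text{(full version)},\qquad v=\frac{n\tau^2}{s}\quad\text{(efficient version)}.$$
For $j>k$, both $1$ and $j/n$ exceed $\tau$. The definition of $r(n)$ therefore implies
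$$\lambda_j\le\max\{v,\ \tau/\sqrt{1\vee j/n}\}\qquad(j>k).\tag{4}$$

**Case 2: the efficient version with $\tau\ge s/n$.** Here $v\ge\tau$. Take $A=\varnothing$, so that $\theta\in\Theta$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $v$. By (4), it has rank at most $k$.

We have $\Theta\subset\Pi\Theta+(I-\Pi)\Theta$. Use (R1) for the first summand and (R2), with $u_l=(I-\Pi)e_l$, for the second. Since $sv/k\le2\tau$, Lemma 2 gives expected error at most $CL^2\tau$.

**Case 3: either version with $\tau<s/n$.** Here $v\le\tau$. Outside an exceptional event, every empirical second moment on fold 1 is within a factor of two of its mean. Let $h$ count those exceeding $4v$. This choice depends only on fold 1, and gives
$$\Sigma_{ll}\ge2v\quad(l\in A),\qquad\Sigma_{ll}\le8v\quad(l\notin A).$$

By (4) and Lemmas 3 and 4, some $w_A\in H$ has $\|w_A-\theta_A\|_\Sigma^2\le C\tau\sqrt L\le1$. Almost surely $H$ lies in the range of $\Sigma_{AA}$, so $\|\cdot\|_\Sigma$ is a norm on $H$. By (F1) on fold 3, it is within a factor of two of $\|\cdot\|_n$ there. Hence $w_A\in H^\circ$, and $H^\circ$ lies in a $\Sigma$-ball of radius 8. Also $\theta_{A^c}\in\Theta$.

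For the efficient version, (R1) and (R2) show that $H^\circ+\Theta$ is $(CkL,C\tau L)$-roundable. Lemma 2, applied conditionally on the first three folds, gives expected error at most $CL^2\tau$.

For the full version, let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$. Choose at most $(3n)^k$ points of $\Theta$ whose projections form a Euclidean $1/n$-net of $\Pi\Theta$. They cover $\Theta$ in $\|\cdot\|_\Sigma$ with squared radius at most $n^{-2}+4\tau\le5\tau$. Put
$$\omega=\sup_{w\in\Theta-\Theta}\big|\|w\|_n-\|w\|_\Sigma\big|.$$
By (F3), $\mathbb E\omega^2\le CsvL/n\le C\tau L$, conditionally on fold 1. By its optimality, $\mathcal C$ covers $\Theta$ with radius $\sqrt{5\tau}+\omega$ in $\|\cdot\|_n$, and hence with radius $\sqrt{5\tau}+2\omega$ in $\|\cdot\|_\Sigma$.

Thus $H^\circ+\mathcal C$ has expected squared approximation error at most $C\tau L$. It is $(CkL,k/n^2)$-roundable, since $\mathcal C$ is finite. Lemma 2 and (3) finish the proof. ∎

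## C Proof of Theorem 1

For both rates, $nr(n)$ is nondecreasing in $n$, as can be checked term by term. Given the past, an epoch supplies i.i.d. data of the form in Sec. 4. Proposition 4 gives
$$\mathbb Ee_m\le CKL^2/\gamma_m^2,\qquad e_m:=\mathbb E_x\sum_iq_i^m(f_i^{m+1}-\mu^{(i)})^2,$$
where $\mathbb E_x$ averages over a fresh tuple of contexts.

For a randomized one-round policy $\pi$, let $\mathcal R(\pi)$ be its true expected regret and let $G_m(\pi)=\mathbb E_x\sum_i\pi_ig_i^m$. Define
$$D_m=\sup_\pi\max\{G_m(\pi)-2\mathcal R(\pi),\ \mathcal R(\pi)-2G_m(\pi)\}\ge0.$$
All arms satisfy $1/q_i^m\le K+\gamma_mg_i^m$. By Cauchy–Schwarz and the AM–GM inequality,
$$\mathbb E_x\sum_i\pi_i|f_i^{m+1}-\mu^{(i)}|\le\sqrt{e_m(K+\gamma_mG_m(\pi))}\le\frac{\mathcal R(\pi)}8+u_m,$$
where $u_m=D_m/16+K/(16\gamma_m)+4\gamma_me_m$.

Apply this bound to $\pi$ and to the optimal policy. It gives
$$\mathcal R(\pi)\le\tfrac87\big(G_{m+1}(\pi)+2u_m\big).$$
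In particular, the new greedy policy has regret at most $16u_m/7$. Applying the bound to $\pi$ and to this greedy policy gives
$$G_{m+1}(\pi)\le\tfrac98\mathcal R(\pi)+\tfrac{16}7u_m.$$
Therefore $D_{m+1}\le16u_m/7$, and
$$\mathbb ED_{m+1}\le\tfrac17\mathbb ED_m+CKL^2/\gamma_m.$$

We have $D_0\le2K$, $\gamma_0\le1$ and $\gamma_{m+1}=\sqrt2\gamma_m$. Induction yields $\mathbb ED_m\le CKL^2/\gamma_m$. Since $G_m(q^m)\le K/\gamma_m$,
$$R(T)\le\sum_{m:\,2^m\le T}5\cdot2^m\Big(\frac{2K}{\gamma_m}+\mathbb ED_m\Big)\le CKL^2T\sqrt\rho.\qquad∎$$

## D Proof of Theorem 2

Relabel the hardest arm as arm 1. Give every other arm zero contexts and zero parameter, which every profile allows. Reveal the reward $y_t$ of arm 1 after every round, and let $\mathcal F_t=\sigma(x_1,\dots,x_t,y_1,\dots,y_{t-1})$.

We construct priors under which $\mu_t\sim\mathcal N(0,\alpha^2)$ on every instance and
$$\mathbb E\big(\mathbb E[\mu_t\mid\mathcal F_t]\big)^2\le\alpha^2/4.\tag{5}$$
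The optimal policy earns $\alpha/\sqrt{2\pi}$ per round. The posterior mean is centered, so every policy earns at most $\frac12\mathbb E|\mathbb E[\mu_t\mid\mathcal F_t]|\le\alpha/4$. The Bayes regret is thus at least $T\alpha/7$. It remains to obtain $\alpha^2\ge r_{\rm stat}(T)/C$.

### D.1 An Isotropic Instance

For $j\le s$ with $\lambda_j>0$, let $\Sigma$ equal $\lambda_jI$ on the first $j$ coordinates and zero elsewhere. On these coordinates set $\theta_l=a\xi_l$, with independent uniform signs $\xi_l$ and
$$a^2=\tfrac1{16}\min\{1/j,\ 1/(\lambda_jT)\}.$$
Then $\alpha^2=\frac1{16}\min\{\lambda_j,j/T\}$.

Given the contexts and the other signs, $\xi_l$ is observed through a Gaussian channel with expected signal-to-noise ratio at most $a^2\lambda_jT\le1/16$. The conditional mutual information is at most $1/32$. Pinsker's and Jensen's inequalities give $\mathbb E(\mathbb E[\xi_l\mid\mathcal F_t])^2\le1/16$. Since $x_t$ is independent of the signs and the past, (5) follows.

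### D.2 A Hidden-Factor Instance

Let $\beta\ge1$ and $\tau=\lambda_j\beta\le1/2$. For a nonempty $V\subset[j]$ with $|V|\le s$, set $a^2=\beta/|V|$ and $\alpha^2=\tau\beta/(1+\beta)$. With independent standard Gaussians $g_t,\xi_t,\xi_t'\in\mathbb R$ and $w_t\in\mathbb R^j$, define
$$x_t=\sqrt{\lambda_j}\,(ag_t\mathbf 1_V+w_t),\qquad\bar y_t=\sqrt\tau\,g_t+\sqrt{1-\tau}\,\xi_t,\qquad y_t=\bar y_t+\alpha\xi_t'.\tag{6}$$
The other coordinates of $x_t$ are zero. Gaussian conditioning gives
$$\mu_t=\sqrt\tau\,\mathbb E[g_t\mid x_t,V]=x_t^\top\theta,\qquad\theta=\frac{a\sqrt\beta}{1+\beta}\mathbf 1_V.$$
Here $\|\theta\|_2\le1$, $\operatorname{Var}\mu_t=\alpha^2\ge\tau/2$, and $y_t-\mu_t$ is independent $\mathcal N(0,1)$ noise. The nonzero covariance eigenvalues are $\lambda_j(1+\beta)\le1$ and $j-1$ copies of $\lambda_j$. So (6) has the required profile.

Now choose
$$\beta=\tfrac1{100}\min\{1/\lambda_j,\ \sqrt{j/T},\ s/T\},\tag{7}$$
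and suppose $\beta\ge1$. Let $q=\lceil8\beta T\rceil\le\min\{s,j\}$. Take $q$ disjoint blocks of $\lfloor j/q\rfloor$ coordinates, and form $V$ by choosing one uniform coordinate from each.

Let $X$ be the matrix of all $T$ contexts. Given $g$, the blocks are independent. Each has $\chi^2$-divergence $(e^{a^2\|g\|_2^2}-1)/\lfloor j/q\rfloor$ from pure noise. Since $a^2\le1/(8T)$, we have $\mathbb Ee^{a^2\|g\|_2^2}\le2$. The mutual informations therefore satisfy
$$\mathrm I(g;X)\le\frac{2q^2}j\le\frac{162\beta^2T^2}j\le0.0162\,T,\qquad\mathrm I(g;y)\le T\tau\le0.01\,T.$$

Given $g$, the observations $X$ and $y$ are independent, so $\mathrm I(g;X,y)\le T/32$. The $g_t$ are independent and the rounds are exchangeable. Hence $\mathrm I(g_t;X,y)\le1/32$.

The Gaussian maximum-entropy inequality now gives $\mathbb E\operatorname{Var}(g_t\mid X,y)\ge e^{-1/16}$. By Jensen's inequality, $\mathbb E(\mathbb E[g_t\mid\mathcal F_t])^2\le1/16$. Since $\mathbb E[\mu_t\mid\mathcal F_t]=\sqrt\tau\,\mathbb E[g_t\mid\mathcal F_t]$, (5) follows.

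### D.3 Combining the Instances

Let $j$ attain the maximum defining $r=r_{\rm stat}(T)$, and define $\beta$ by (7). The definition of $r$ implies
$$r\le\lambda_j\max\{1,100\beta\},\qquad r\le(j\wedge s)/T.$$
If $\beta\ge1$, App. D.2 gives $\alpha^2\ge r/200$. Otherwise, App. D.1 with index $j\wedge s$ gives $\alpha^2\ge r/1600$. ∎

**Remark.** Inequality (5) also bounds the error of every predictor from below. Together with Proposition 4 for $I\equiv1$, it shows that $r_{\rm stat}(n)$ is the minimax squared prediction error in ordinary Gaussian regression with this profile, up to logarithms.

## E Proof of Theorem 3

Suppose a polynomial-time policy has worst-case regret below $T^{1-\epsilon}\sqrt{\tau_0}$ for infinitely many $T$, where $\tau_0=r_{\rm poly}(T)$. We work along these horizons. Let $j$ attain the maximum defining $\tau_0$.

If $\lambda_j\ge T^{-\epsilon}\tau_0$, then (2) gives $r_{\rm stat}(T)\ge T^{-\epsilon}\tau_0$. This contradicts Theorem 2 for large $T$. We may therefore assume $\lambda_j<T^{-\epsilon}\tau_0$.

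*Step 1. Parameters.* Set $\tau=T^{-\epsilon}\tau_0$ and $\beta=\tau/\lambda_j>1$. The definition of $\tau_0$ gives
$$\beta\le T^{-\epsilon}\sqrt{j/T},\qquad\beta\tau_0T\le T^{-\epsilon}s.\tag{8}$$
In particular, $j\ge T^{1+2\epsilon}$. Let $\eta=\epsilon/8$ and $\tau_1=\max\{\tau_0,T^{-1/2+\epsilon/2}\}$. By (2), $\tau_1\le\min\{1,T^{\epsilon/2}\tau_0\}$. Choose
$$n=T-1,\quad m=\lfloor j/4\rfloor,\quad k_c=\lceil\beta\tau_1T\rceil,\quad k_r=\lceil T^{1-2\eta}\tau_1\rceil,\quad\nu^2=\frac{T^\eta}{\tau_1k_r}.$$
By (8), $k_c\le2T^{-\epsilon/2}s$ and $k_c/m\le CT^{-\epsilon}$. Both $k_r$ and $k_c$ are at least $\sqrt T$, and $k_r\le2T^{1-2\eta}$. Moreover,
$$\nu^2\le T^{3\eta-\epsilon},\qquad\frac{\nu^2k_r^2}n\le CT^{-\eta},\qquad\frac{\nu^2k_c^2}m\le CT^{3\eta-2\epsilon}.$$
These parameters satisfy the conditions of Conjecture 1 with $\eta/2$. We will recover $V$ from $Y$ by simulating instance (6), with $a^2=\beta/k_c\le1/(\tau_1T)$.

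*Step 2. Adjusting the signal.* Sample $\hat g,\hat y\in\mathbb R^T$ from the joint law of $(g,\bar y)$ in (6). Define
$$\delta=a\frac{\langle\hat g,\hat y\rangle}{\|\hat y\|_2},\qquad\nu'=\sqrt{\frac{a^2\|\hat g\|_2^2-\delta^2}{k_r}}.$$
Given $\hat y$, the variable $\delta/a$ has law $\mathcal N(\sqrt\tau\|\hat y\|_2,1-\tau)$. With probability $1-o(1)$, we therefore have
$$|\delta|\le a(2\sqrt{\tau T}+\log T)\le3T^{-\epsilon/2},\qquad\nu'^2k_r\le4a^2T\le\nu^2k_r/2.\tag{9}$$
Abort if (9) fails.

Using a fresh standard Gaussian matrix $W'$, form $Y_\pm=(Y\pm W')/\sqrt2$. These matrices have signal amplitude $\nu/\sqrt2$ and independent noise. Set $Y_-$ aside. Rescale $Y_+$ and add independent Gaussian noise, so that its amplitude is $\nu'$ and its noise variance is one.

*Step 3. Adding a planted row.* We append a row whose mean is $\delta$ on the planted columns and zero elsewhere, without knowing those columns.

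Let $P_1$ be $\mathcal N(\delta,1)$ conditioned on $[-T^{\epsilon/4},T^{\epsilon/4}]$. By (9), its density is at most twice the standard Gaussian density for large $T$. Thus $P_0=2\mathcal N(0,1)-P_1$ is a probability measure. Both measures can be sampled by rejection.

Draw $N\sim\operatorname{Bin}(j-k_c,1/2)$. Abort if $N<m-k_c$, which has probability $o(1)$. Then:

1. Append $j-m$ columns of fresh standard Gaussian noise.
2. Mark all $m$ original columns and $N-(m-k_c)$ of the new columns.
3. Permute the $j$ columns uniformly, and let $V'$ be the new position of $V$.
4. Add a top row with independent entries, drawn from $P_1$ in marked columns and from $P_0$ in unmarked columns.

All columns in $V'$ are marked. The other columns are identically distributed noise. Given $N,U,V'$ and the entries below the top row, the marked columns outside $V'$ therefore form a uniform $N$-subset. Averaging over $N$ makes their marks independent fair bits.

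It follows that the new entries outside $V'$ are independent with law $(P_0+P_1)/2=\mathcal N(0,1)$. Replacing $P_1$ by $\mathcal N(\delta,1)$ on $V'$ costs at most $2k_c\exp(-T^{\epsilon/2}/3)=o(1)$ in total variation. Up to this error, the resulting $T\times j$ matrix is
$$\tilde Y=\mathbf b\,\mathbf 1_{V'}^\top+\tilde W,\qquad\mathbf b=(\delta,\ \nu'\mathbf 1_U),$$
where $\tilde W$ is standard Gaussian and independent of $(\hat g,\hat y,U,V')$.

*Step 4. Rotating the row into rewards.* Draw a Haar orthogonal matrix $O\in\mathbb R^{T\times T}$, and set
$$X=\sqrt{\lambda_j}\,O\tilde Y,\qquad\bar y=\|\hat y\|_2\,Oe_1.$$
For the analysis, put $g=O\mathbf b/a$. The pair $(g,\bar y)$ has the same Gram matrix as $(\hat g,\hat y)$. Both pairs have rotation-invariant laws, and such a law is determined by the law of the Gram matrix. So the two pairs have the same law.

Also, $O\tilde W$ is standard Gaussian and independent of $(g,\bar y,V')$. Add independent $\mathcal N(0,\alpha^2)$ noise to each entry of $\bar y$. Up to total variation $o(1)$, the rows of $X$ and these rewards are $T$ rounds of instance (6) with support $V'$ and latent factors $g$.

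*Step 5. Recovering the submatrix.* Run the policy on these rounds, giving the other arms zero contexts and pure-noise rewards. Let $\chi\in\{0,1\}^T$ record the pulls of arm 1.

On the exact instance, the assumed regret is at most $T^{1-\epsilon/2}\sqrt\tau\le T\alpha/10$. Hence
$$\sqrt\tau\,\mathbb E\langle\chi,g\rangle=\mathbb E\sum_t\chi_t\mu_t\ge T\alpha\Big(\frac1{\sqrt{2\pi}}-\frac1{10}\Big).$$
This gives $\mathbb E\langle\chi,g\rangle\ge T/6$. Since $\mathbb E\langle\chi,g\rangle^2\le T^2$, Cauchy–Schwarz gives $\mathbb P(\langle\chi,g\rangle\ge T/12)\ge1/144$. In the simulation, this event and (9) hold together with probability at least $1/144-o(1)$.

Write $O^\top\chi=(z_0,z)\in\mathbb R\times\mathbb R^n$, a vector of norm at most $\sqrt T$. Then
$$a\langle\chi,g\rangle=z_0\delta+\nu'\langle z,\mathbf 1_U\rangle.$$
By (9), $|z_0\delta|=o(aT)$ and $\nu'\le2a\sqrt{T/k_r}$. On the event above, $\langle z,\mathbf 1_U\rangle\ge\sqrt{Tk_r}/26$ for large $T$.

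The noise in $Y_-$ is independent of everything used to construct $z$. Conditionally, the entries of $Y_-^\top z/\sqrt T$ are Gaussian with variance at most one. Their means are zero outside $V$, and on $V$ they are at least
$$\frac{\nu\sqrt{k_r}}{26\sqrt2}\ge\frac{T^{\eta/2}}{37}.$$
Since $m\le T^{O(1)}$, the largest $k_c$ entries identify $V$ with conditional probability $1-o(1)$. This contradicts Conjecture 1.

*Step 6. The case $j\ge s^2$.* We use the bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3) in the following form. If $n,m$ are polynomially related, $k_r=o(\sqrt n)$ and $k_c=o(\sqrt m)$, then every polynomial-time test has vanishing advantage in distinguishing a uniform $n\times m$ bipartite graph from one with a planted $k_r\times k_c$ biclique.

Steps 2–5 use the values of $k_r$ and $\nu$ only through $\nu^2k_r=T^\eta/\tau_1$. Keep this identity, but take $k_r=\lceil T^{2\eta}/\tau_1\rceil$. Then
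$$k_r\le2T^{1/2-2\eta},\qquad k_c\le2T^{-\epsilon/2}s=o(\sqrt m),\qquad\nu^2\le T^{-\eta}.$$

For $\nu=o(1/\sqrt{\log n})$, entrywise Gaussian rejection kernels map the planted graph to $Y$ in polynomial time, with the same planted sets and total variation error $o(1)$ (Ma & Wu, 2015; Brennan & Bresler, 2020, Sec. 7.1). Run the recovery procedure, and accept if the returned columns have at least $k_r$ common neighbors.

In the planted case this test accepts with probability at least $1/144-o(1)$. In the uniform case it accepts with probability at most $n^{k_r}m^{k_c}2^{-k_rk_c}=o(1)$. This contradicts the conjecture. ∎

## F Evaluation of the Rates

**Relations (1).** The index $j=1$ gives $r_{\rm stat}\ge1/n$. Put $\psi_j=\min\{s/n,\lambda_j(1\vee s/n)\}$. It equals $\min\{s/n,\lambda_j\}$ if $s\le n$, and $s\lambda_j/n$ otherwise. Thus
$$\psi_j\ge s\lambda_j/n,\qquad1\wedge\psi_j\le\sqrt{s\lambda_j/n},$$
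which gives the other two inequalities.

For $d=\lceil s\vee s^2/n\rceil$, the same two cases show that $\phi_j\le\sqrt2\psi_j$ for $j\le d$, and $1\wedge\psi_j\le\phi_d$ for $j>d$. This gives the last relation.

**Condition (2).** If $\lambda_s\le s/T$, every term defining $r_{\rm poly}(T)$ is at most $s/T$. Use the bound $j/T$ for $j\le s$ and the bound $\sqrt{s\lambda_j/T}$ for $j>s$.

**Proposition 1.** For $s=p$, (1) gives $r_{\rm stat}\asymp\max_j\phi_j\ge r_{\rm poly}$. Under Example 1(A), $\phi_j(T)\le T^{-1/2}$ for every $j$, and this order is attained at $j=\lfloor\sqrt T\rfloor$.

**Proposition 2.** For $j\le T$, $\phi_j=\min\{j/T,j^{-b}\}$. It peaks at $j\asymp T^{1/(1+b)}$, with value of order $T^{-b/(1+b)}$. For $j>T$,
$$\phi_j=\min\{1,\ j^{1/2-b}T^{-1/2}\}.$$
This is nondecreasing in $j$ if $b<1/2$, and is at most $T^{-b}$ otherwise. The statistical exponent now follows from (1).

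For the efficient rate in the joint regime, the extra term $\sqrt{sj^{-b}/T}$ does not reduce the order of the first peak. For $b<1/2$, it crosses $j^{1/2-b}T^{-1/2}$ at $j=s^{1/(1-b)}$. This gives the stated exponent. Condition (2) holds because $b<1$ and $\lambda_s\le s/T$.

**Proposition 3.** The index $j=1$ contributes $1/T$. Also
$$\phi_p\ge\min\{1,s\bar\lambda/\sqrt T\}\ge\sqrt{s\bar\lambda/T}.$$
Hence $r_{\rm stat}=s\bar\lambda/T$ and $r_{\rm poly}=\sqrt{s\bar\lambda/T}$, both attained at $j=p\ge s^2$. Condition (2) holds.

In each case the regret statements follow from Theorems 1–3. ∎

## G Evidence for Conjecture 1

We adapt the square-matrix calculation of Schramm & Wein (2022), using their independent-entry prior. Let $Y=\nu uv^\top+W$, with independent $u_i\sim\operatorname{Bern}(\rho_r)$ and $v_l\sim\operatorname{Bern}(\rho_c)$. Put
$$\zeta=\nu^2\max\{1,n\rho_r^2,m\rho_c^2\}.$$
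With $\rho_r=k_r/n$ and $\rho_c=k_c/m$, the signal condition in Conjecture 1 is $\zeta\le n^{-\eta}$.

**Proposition 5.** *If $(D+1)^{12}\zeta\le1/2$, every polynomial $f$ of degree at most $D$ satisfies $\mathbb E(f(Y)-v_1)^2\ge\rho_c-2\rho_c^2$.*

*Proof.* By Theorem 2.2 and Sec. 2.5 of Schramm & Wein (2022), the error is at least $\rho_c-\sum_G\kappa_G^2$. The sum runs over bipartite multigraphs with at most $D$ edges. Here $\kappa_G$ is the joint cumulant of $v_1$ and the variables $\nu u_iv_l$ indexed by the edges of $G$.

The empty graph contributes $\rho_c^2$. By independence, any other $G$ contributes only if it is connected and contains column 1. Suppose it has $d$ edges, $r$ rows and $c$ columns. Then $r+c-1\le d$, and the moment–cumulant formula gives
$$|\kappa_G|\le(d+1)^{2d+2}\nu^d\rho_r^r\rho_c^c.$$
There are at most $n^rm^{c-1}d^{2d}$ such graphs, and at most $d^2$ choices of $(r,c)$. Graphs with $d$ edges therefore contribute at most $\rho_c^2((d+1)^{12}\zeta)^d\le\rho_c^22^{-d}$. Sum over $d\ge1$. ∎

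## H Limitation and Future Work

- *Number of arms.* The upper and lower bounds differ by a factor of order $KL^2$. We do not determine the optimal dependence on $K$.
- *Computation.* Theorem 3 is conditional and covers only the range (2). It leaves open the polynomial-time rate for very sparse parameters without restricted eigenvalue conditions.
- *Tuning.* VSE adapts to the profile, but SPLICE takes the target level $\rho$ as an input.
- *Scope.* The results concern centered Gaussian contexts and are worst-case over a profile. We report no experiments.
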